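# How Fast must Smoothing remove Maxima from a Normal Kernel Density Estimate and its Derivatives?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With a normal kernel, the number of maxima in any derivative of a univariate density estimate is known not to increase with the window width $h$. Here the worst-case rate of decrease is found. For each fixed $m$, the largest number of maxima of the $m$th derivative, over samples of any size with range at most $R$, is $t^2+\gamma_m t^{2/3}+O(t^{1/2}\log t)$ as $t=R/(4h)\to\infty$. The constant $\gamma_m$ is given by zeros of the Airy function. Exact thresholds are found for the first surplus maximum of every derivative, and for any number of modes of the estimate itself.

*Keywords:* DENSITY ESTIMATE; BUMP HUNTING; CRITICAL WINDOW WIDTH; HERMITE POLYNOMIAL; AIRY FUNCTION

## 1. INTRODUCTION

Silverman (1981) proved that the number of maxima in each derivative of a normal kernel estimate is a right continuous decreasing function of $h$. His theorem gives no rate of decrease. For the estimate itself, Dytso *et al.* (2020) and Polyanskiy and Wu (2020) bounded the number of modes by a multiple of $(R/h)^2$, for large $R/h$. Kashyap and Krishnapur (2020), and also Polyanskiy and Wu, showed that this order is attained. These results leave the constant undetermined, and do not treat the derivatives used in bump hunting (Good and Gaskins, 1980). The more recent bounds of Nguyen (2026) and Améndola and Rodriguez (2026) depend on the number of mixture components, which here is the sample size.

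This paper gives a quantitative form of Silverman's theorem for every derivative, with best possible first and second terms. The results and the extremal samples are given in Section 2. The upper bound is proved in Sections 3 and 4, the exact cases are treated in Section 5, and Section 6 gives some practical consequences.

Several of the tools are borrowed. Counting zeros by Jensen's formula and Blaschke products follows Dytso *et al.* and Polyanskiy and Wu. Matching moments by Gauss quadrature is familiar in mixture problems (Lindsay, 1989). Section 4 uses the transform of Bargmann (1961), and test polynomials modelled on those in the Chebyshev–Markov–Stieltjes inequalities. For those inequalities, and for standard facts about Hermite polynomials, see Szegő (1975).

## 2. THE LARGEST POSSIBLE NUMBER OF MAXIMA

Let $\phi$ be the standard normal density, and put
$$\hat f(x;h)=n^{-1}h^{-1}\sum_{i=1}^n\phi\{(x-X_i)/h\}.$$
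Let $N_m(h)$ be the number of maxima of $\partial^m\hat f/\partial x^m$. Let $M_m(R/h)$ be its greatest value over all $n$ and all samples of range at most $R$; by scaling, this depends only on $m$ and $R/h$.

Write $-\alpha_1>-\alpha_2>\cdots$ for the zeros of the Airy function Ai, and set
$$\gamma_m=\tfrac12\big(\alpha_{\lfloor m/2\rfloor+1}+\alpha_{\lceil m/2\rceil+1}\big).$$

**Theorem 1.** *For each fixed integer $m\ge0$, as $t=R/(4h)\to\infty$,*
$$M_m(R/h)=t^2+\gamma_m t^{2/3}+O(t^{1/2}\log t).$$

Define the Hermite polynomials by $\phi^{(n)}=(-1)^nH_n\phi$. Let $d_m(k)$ be the least distance spanned by $k$ consecutive zeros of $H_{k+m}$.

**Theorem 2.** *Let $m\ge0$ and $k\ge2$. If $R/h>d_m(k)$, then $M_m(R/h)\ge k+\lfloor m/2\rfloor$. The converse holds if $k=2$ or $m=0$.*

I conjecture that the converse always holds, but have not proved it. Note also that the sample attaining $M_m$ may depend on $h$.

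For $k>\lfloor m/2\rfloor$, define the critical window width $h_{m,k}=\inf\{h:N_m(h)\le k\}$. By Silverman's theorem, $N_m(h)>k$ exactly when $h<h_{m,k}$. Inverting the two theorems therefore gives the following.

**Corollary.** *For fixed $m$, the infimum of $R/h_{m,k}$ over samples of range $R>0$ is*
$$4k^{1/2}-2\gamma_mk^{-1/6}+O(k^{-1/4}\log k)\qquad(k\to\infty).$$
*It equals $d_0(k+1)$ if $m=0$, and $d_m(2)$ if $k=\lfloor m/2\rfloor+1$.*

Throughout the proofs $r=m+1$ and $D$ denotes differentiation. Constants $C$, and those implied by $O(\cdot)$, depend only on $m$.

The zeros of $H_r$ lie in $(-2\sqrt r,2\sqrt r)$. Hence the real zeros of the analytic function $\hat f^{(r)}$ lie within $2h\sqrt r$ of the interval spanned by the data, and are finite in number. This function is positive near $-\infty$, and by Rolle's theorem it has $v\ge r$ sign changes. Thus $N_m=\lceil v/2\rceil\ge\lfloor m/2\rfloor+1$.

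Sign changes survive small perturbations of the mixing distribution. So $M_m$ is unaltered if arbitrary positive weights on the observations are allowed, and we allow them from now on.

For fixed $i$, the $i$th largest zero of $H_K$ is $2K^{1/2}-\alpha_iK^{-1/6}+O(K^{-1/2})$ (Olver *et al.*, 2010, §18.16). By Sturm's comparison theorem $\alpha_{i+1}-\alpha_i$ decreases, so $\alpha_{i+1}+\alpha_{m-i+1}$ is greatest at $i=\lfloor m/2\rfloor$. Consequently
$$d_m(K-m)=4K^{1/2}-2\gamma_mK^{-1/6}+O(K^{-1/2}).\tag{1}$$

*Proof of the lower bounds.* Let $K=k+m$. Let $\xi_i$ be the zeros of $H_K$, and $\nu_i>0$ the Gauss quadrature weights for $\phi$. Choose $k$ consecutive zeros spanning $d_m(k)$. Let $p$ be a polynomial of degree $m$ that is positive at these and vanishes at the other $m$ zeros. Then
$$f(x)=\sum_i\nu_i\,p(\xi_i)\,e^{\xi_ix-x^2/2}$$
is a multiple of a weighted estimate with window width 1 and range $d_m(k)$.

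The quadrature is exact to degree $2K-1$, so
$$f^{(j)}(0)=\sum_i\nu_ip(\xi_i)H_j(\xi_i)=\int pH_j\phi=0\qquad(m<j\le2K-1-m).$$
Hence $f^{(r)}(x)=cx^l+O(x^{l+1})$, with $c\ne0$ and $l\ge2k-1$.

Now reduce the squared window width to $1-\epsilon^2$. By the heat equation and Taylor's theorem, $\epsilon^{-l}$ times the new $r$th derivative at $\epsilon u$ tends to $cH_l(u)$ as $\epsilon\to0$. This splitting of a multiple zero goes back to Sturm. It produces $l$ sign changes near the origin, while at least $r-1$ others persist. So $N_m\ge k+\lfloor m/2\rfloor$ for all small $\epsilon$, which is the first assertion of Theorem 2. With (1), it gives $M_m\ge t^2+\gamma_mt^{2/3}-O(1)$. ∎

## 3. LOCATING THE ZEROS

In this section and the next, take $h=1$ and $f=\phi*\mu$, where $\mu$ is a finitely supported probability measure on an interval $I$ of length $2A$. Thus $A=2t$, and $A$ is assumed large.

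Write $G(z,x)=\log|(1-xz)/(z-x)|$ for $|z|<1$ and $-1<x<1$. We use the Poisson–Jensen inequality: if an entire function $F$ vanishes at distinct points $x_j\in(-\rho,\rho)$, then for $|z|<\rho$ the quantity $\log|F(z)|+\sum_jG(z/\rho,x_j/\rho)$ is at most the Poisson integral at $z$ of $\log|F|$ over the circle of radius $\rho$.

**Lemma 1.** *Suppose that $f^{(r)}$ has $Z\ge A^2/2$ distinct real zeros. Then $Z=A^2/2+O(A)$. Moreover there is a point $c$ such that, for $0<u\le A$, the number of zeros with $|x-c|\ge u$ is at most*
$$CA^2(A-u+A^{1/2})/u^2.\tag{2}$$

*Proof.* Every closed half-line contains at least as many zeros of $f^{(r+1)}$ as of $f^{(r)}$, so we may suppose that $r$ is even. Take $I=[-A,A]$, and put
$$q(u)=(1+|u|)^r,\qquad W=(q\phi)*\mu,\qquad \ell=\log f.$$
Then $|\ell'|\le W/f$ and $\ell''\ge-1$.

Choose $C_0>0$ so that $H_r\ge q/2-C_0$ on the real line, and let $B=\{x:W(x)\le4C_0f(x)\}$. Outside $B$, and on its boundary, $f^{(r)}\ge W/4>0$. On $B$ we have $|\ell'|\le4C_0$, so $B$ is a compact subset of $[-A-4C_0,A+4C_0]$.

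Let $A'=A+4C_0+3$, and call the components of $[-A',A']\setminus B$ gaps. Let the gaps longer than 2 have lengths $g_0,\dots,g_p$, in order. Between them lie closed intervals, called blocks, with half-lengths $b_1,\dots,b_p$. Since $\ell''\ge-1$, we have $|\ell'|\le C$ throughout each block.

We first bound $W$ just inside a gap. Suppose that $u\in B$ is an endpoint of a gap of length $g$, and that $x$ lies in that gap with $|x-u|\le1$. Then
$$\log W(x)\le\log W(u)+g+C.\tag{3}$$
To see this, take $x>u$ and consider, for $s\ge0$, the convex function
$$\Psi(s)=\log\int q(u-y)\phi(u-y)e^{s(y-u)}\,d\mu(y)=\log W(u+s)+\tfrac12s^2+O(s).$$
The last equality holds because $\log q$ is Lipschitz. If $u+g\in B$, then $W/f$ has the same value at $u$ and $u+g$, and $\ell'(u+s)\le g-s+C$ for $0\le s\le g$. Hence $\Psi(g)-\Psi(0)\le g^2+Cg$, and convexity gives (3). For the last gap, (3) follows directly from $y-u\le g$. The case $x<u$ is symmetrical.

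Now translate one block to $[-b,b]$. Let the adjacent gaps have lengths $g_-$ and $g_+$, and put $\rho=b+1$. By (3) and the bound on $\ell'$, for $|x|\le\rho$,
$$\log W(x)\le\log f^{(r)}(b)+C+C(\rho-x)+g_+1_{x>b}+g_-1_{x<-b}.$$
For $z=x+iv$ on the circle $|z|=\rho$,
$$|f^{(r)}(z)|\le Ce^{v^2/2}(1+|v|)^rW(x),\qquad 1+|v|\le2|z-\rho-1|.$$
The Poisson integrals at $b$ of $v^2/2$, $\rho-x$ and $\log|z-\rho-1|$ are respectively $(\rho^2-b^2)/4$, 1 and $\log2$.

Apply the Poisson–Jensen inequality at $b$, and symmetrically at $-b$, and add. By symmetry, the harmonic measures of the arc $x>b$ from these two points sum to at most 1, and likewise for $x<-b$. Thus, summing over the zeros $x_j$ in the block,
$$\sum_j\log\frac{\rho^4-b^2x_j^2}{\rho^2(b^2-x_j^2)}\le\tfrac12(\rho^2-b^2)+g_-+g_++C.$$
Since $\log X\ge1-1/X$ and $\rho-|x_j|\ge1$, the $j$th term is at least
$$\frac{(\rho^2-b^2)(\rho^2+x_j^2)}{\rho^4-b^2x_j^2}\ge\frac{\rho^2-b^2}{\rho^2}\Big\{1+\frac{x_j^2}{2\rho(\rho-|x_j|)}\Big\}.$$
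Let $Z_i$ be the number of zeros in block $i$, and $S_i$ the sum over them of $x_j^2/\{2\rho(\rho-|x_j|)\}$. Using $\rho^2/(\rho^2-b^2)\le(\rho+1)/2$, we obtain
$$Z_i+S_i\le\tfrac12b_i(b_i+g_{i-1}+g_i)+C(b_i+g_{i-1}+g_i).\tag{4}$$

Put $P=\sum b_i$, $\Gamma=\sum g_i$ and $b^*=\max b_i$, so that $P+\Gamma/2=A'$. Summing (4) gives
$$Z+\sum S_i\le\tfrac12P(b^*+\Gamma)+O(A)=\tfrac12A^2-\tfrac18\Gamma^2-\tfrac12P(P-b^*)+O(A).$$
As $Z\ge A^2/2$, it follows that
$$Z=\tfrac12A^2+O(A),\qquad \sum S_i=O(A),\qquad \Gamma=O(A^{1/2}),\qquad P-b^*=O(1).$$
By (4), only $O(A^{1/2})$ zeros lie outside the longest block. Take $c$ to be its centre. The bound on its $S_i$ then gives (2). ∎

## 4. THE UPPER BOUND

The samples of Section 2 come from a single zero of high order. The next lemma shows that, after a slight increase of window width, scattered zeros impose almost the same constraints on $\mu$.

Let $e_n$ be the orthonormal Hermite functions defined by
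$$e^{-y^2/2+wy-w^2/4}=\pi^{1/4}\sum_n e_n(y)\,w^n(2^nn!)^{-1/2}.\tag{5}$$
Let $\mu_\lambda$ be the probability measure obtained by weighting $\mu$ by $e^{\lambda y}$, normalizing, and then translating by $\lambda$. For a constant $L>0$, put
$$\sigma^2=A^{-1/2},\qquad\omega=(1+\sigma^2)^{1/2},\qquad\kappa=LA^{-1/2}\log A.$$

**Lemma 2.** *Under the hypothesis of Lemma 1, there are a choice of origin within $O(1)$ of $I$, and a number $\rho=A+O(1)$ with $Z=\rho^2/2+O(A^{1/2}\log A)$, such that the following holds. Put $\rho_1=(\rho-\kappa)/\omega$ and*
$$c_n=\int(D+\lambda)^r\{e_n(y/\omega)\}\,d\mu_\lambda(y).$$
*If $|\lambda|\le3A$, $n\le\rho_1^2/2$ and $A\ge A_0(m,L)$, then $|c_n|\le A^{C-L}$, where $C$ does not depend on $L$.*

*Proof. (i) Selection of zeros.* Discard the zeros with $|x-c|\ge A-A^{1/2}\log A$. By (2) there are $O(A^{1/2}\log A)$ of them. Denote the remaining zeros by $x_j$, and their number by $\rho^2/2$. Integrating the smaller of (2) and $Z$ gives
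$$\sum|x_j-c|=O(A^{5/2}),\qquad\sum(x_j-c)^2=O(A^3\log A).$$
Take the mean of the $x_j$ as origin. Then $c=O(A^{1/2})$, so that
$$\rho-|x_j|\ge\tfrac12(A-|x_j-c|)\ge\tfrac12A^{1/2}\log A.$$
It follows that
$$\eta=\sum_j x_j^2/(\rho-|x_j|)^2=o(A^{3/2}).\tag{6}$$
Indeed, the zeros with $|x_j-c|\le A/2$ contribute $O(A\log A)$. Of the rest, those with $s\le A-|x_j-c|<2s$ number $O(s)$ by (2), and contribute $O(A^2/s)$. Summing over dyadic multiples $s$ of $A^{1/2}\log A$ gives (6).

*(ii) Bounds in a disc.* The function $F=(D-\lambda)^r(\phi*\mu_\lambda)$ is a multiple of $e^{\lambda z}f^{(r)}(z)$, and so vanishes at each $x_j$. Put $\Phi(z)=|F(z)|\exp\{-(\operatorname{Im}z)^2/2\}$. Then $\Phi(z)\le C(A+|z|)^r$ everywhere. The Poisson–Jensen inequality for $F(z)e^{z^2/4}$ gives
$$\log\Phi(z)\le C\log A+\tfrac14(\rho^2-|z|^2)-\sum_jG(z/\rho,x_j/\rho)\qquad(|z|<\rho).\tag{7}$$
We estimate the sum in two ways, writing $\zeta=z/\rho$ and $u_j=x_j/\rho$.

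First,
$$G(\zeta,u_j)=\tfrac12\log\{1+(1-|\zeta|^2)/Q_j\},\qquad Q_j=|\zeta-u_j|^2/(1-u_j^2),$$
which is convex and decreasing in $Q_j$. Since $\sum u_j=0$, the mean of the $Q_j$ is at most $|\zeta|^2+\epsilon$, where $\epsilon=8\eta/\rho^2=o(A^{-1/2})$. With $\beta=(1-|\zeta|^2)/(1+\epsilon)$, the sum in (7) is therefore at least $-\frac14\rho^2\log(1-\beta)$. Hence $\log\Phi\le C\log A-\frac14\rho^2(\beta^2/2-\epsilon\beta)$, and so
$$\Phi(z)\le e^{-A/C}\qquad(|z|\le\rho-\tfrac12A^{1/2}).\tag{8}$$

Second, suppose that $\rho-3A^{1/2}\le|z|<\rho$, and write $\zeta=e^{-\tau+i\theta}$. With $w_j=u_je^{s+i\theta}$,
$$G(\zeta,u_j)=\tau+\int_{-\tau}^{\tau}\operatorname{Re}\Big(w_j+\frac{w_j^2}{1-w_j}\Big)ds.$$
Here $\sum w_j=0$ and $1-|w_j|\ge\frac12(1-|u_j|)$. Also
$$\operatorname{Re}\frac{w_j^2}{1-w_j}=\frac{|w_j|^2(\cos2\theta-\operatorname{Re}w_j)}{|1-w_j|^2}\ge-\frac{2|w_j|^2\sin^2\theta}{(1-|w_j|)^2}.$$
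So the sum in (7) is at least $\frac12\rho^2\tau-C\tau\eta\sin^2\theta$. Define
$$V_\rho(s)=\tfrac12\rho^2\log(\rho/s)-\tfrac14(\rho^2-s^2).$$
By (6), uniformly in this annulus,
$$\log\Phi(z)\le C\log A-V_\rho(|z|)+o(A^{-1})(\operatorname{Im}z)^2.\tag{9}$$

*(iii) Further smoothing.* The purpose of this step is to absorb the last term of (9). Let $F_\sigma$ be the convolution of $F$ with the $N(0,\sigma^2)$ density, and let $U$ be a standard normal variable. Moving the line of integration to height $(\operatorname{Im}w)/\omega$ gives
$$|F_\sigma(\omega w)|\le e^{(\operatorname{Im}w)^2/2}\,E\,\Phi(z_w+\sigma U),\qquad z_w=\omega\operatorname{Re}w+i\omega^{-1}\operatorname{Im}w.$$
By (5), $\sum c_nw^n(2^nn!)^{-1/2}$ is a bounded constant times $F_\sigma(\omega w)e^{w^2/4}$. Cauchy's inequality and Stirling's formula now give, for $n\le\rho_1^2/2$ and any $s>0$,
$$|c_n|\le A^C\exp\{V_{\sqrt{2n}}(s)\}\max_{|w|=s}E\,\Phi(z_w+\sigma U).\tag{10}$$
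For $s\le\rho$, the event $\sigma|U|>\frac12A^{1/2}$ contributes at most $\exp(-A^{3/2}/9)$ to the expectation. This is negligible in both cases below, so we work on its complement.

Let $s_0=\rho_1-A^{1/2}$. If $\sqrt{2n}\le s_0$, take $s=\sqrt{2n}$, or evaluate at $w=0$ if $n=0$. Then $V_{\sqrt{2n}}(s)=0$ and $|z_w|\le\rho-A^{1/2}$, so (8) gives the result.

Otherwise take $s=s_0$, and note that $V_{\sqrt{2n}}(s_0)\le V_{\rho_1}(s_0)$. The point $z=z_w+\sigma U$ lies in the annulus where (9) holds, and
$$|z|\le\omega s_0-\sigma^2(\operatorname{Im}w)^2/(2\rho)+\sigma|U|.$$
The function $V_\rho$ is convex. Its slope at $\rho-A^{1/2}$ is $-a$, where $A^{1/2}\le a\le A^{1/2}+O(1)$. Therefore
$$V_\rho(|z|)\ge V_\rho(\rho-A^{1/2})+a\kappa+a(\omega-1)A^{1/2}+\frac{a\sigma^2}{2\rho}(\operatorname{Im}w)^2-a\sigma|U|.$$
Since $a\sigma^2/(2\rho)\sim1/(2A)$, the term in $(\operatorname{Im}w)^2$ absorbs the last term of (9).

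Next, $Ee^{a\sigma|U|}\le2e^{a^2\sigma^2/2}$, and both $a^2\sigma^2/2$ and $a(\omega-1)A^{1/2}$ equal $\frac12A^{1/2}+O(1)$. Finally, Taylor expansion shows that both $V_\rho(\rho-A^{1/2})$ and $V_{\rho_1}(s_0)$ equal $\frac12A+\frac16A^{1/2}+O(1)$. These terms cancel in (10), leaving $|c_n|\le A^Ce^{-a\kappa}\le A^{C-L}$. ∎

*Proof of the upper bound in Theorem 1.* Since $N_m\le(Z+1)/2$, we may suppose that $Z\ge A^2/2$. Use the origin and notation of Lemma 2, and let $K=\lfloor\rho_1^2/4\rfloor$. We show that, if $L$ is a sufficiently large constant,
$$2A/\omega\ge\min\{d_m(K-m),\,d_m(K-1-m)\}.\tag{11}$$

Suppose not. Choose $\lambda$ of least modulus such that $J=(I+\lambda)/\omega$ lies in $[-2\sqrt K,2\sqrt K]$; then $|\lambda|\le3A$. For $n=K-1$ and $n=K$, the interval $J$ contains fewer than $n-m$ zeros of $H_n$. So there is a set $S_n$ of $r$ zeros of $H_n$ outside $J$. If $\lambda>0$, then $J$ begins at $-2\sqrt K$, and $S_n$ lies to its right. If $\lambda<0$, then $S_n$ lies to its left.

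Put $\psi_n=H_n(\phi/n!)^{1/2}$ and
$$Q(y)=\sum_{n=K-1}^K\pm\,\psi_n(y)^2\Big/\prod_{\xi\in S_n}(y-\xi),$$
with signs making both terms non-negative on $J$. Each term is $\phi H_n$ times a polynomial of degree $n-r$. Hence $Q$ is orthogonal to all polynomials of degree less than $r$. It follows that $Q=T^{(r)}$, where $T$ is $\phi$ times a polynomial of degree at most $2K$. Thus $T$ is a combination of $e_0,\dots,e_{2K}$.

We need two crude estimates:
$$\|T\|_2\le A^C,\qquad Q\ge A^{-C}\ \text{ on }J.\tag{12}$$

For the first, recall that $|\psi_n'|\le(n+1)^{1/2}$, and that the zeros of $H_n$ are at least $\pi(n+\frac12)^{-1/2}$ apart. So $|Q|\le A^C(|\psi_K|+|\psi_{K-1}|)$. Integrating $r$ times from $+\infty$ if $y\ge0$, and from $-\infty$ otherwise, gives
$$(1+|y|)|T(y)|\le\int(1+|u|)^r|Q(u)|\,du.$$
The right side is at most $A^C$, by the Cauchy–Schwarz inequality and the three-term recurrence for the orthonormal functions $\psi_n$.

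For the second, put $k(y)=K+\frac12-y^2/4$, so that $\psi_K''+k\psi_K=0$. Differentiation shows that $\psi_K^2+\psi_K'^2/k$ increases with $|y|$ for $|y|\le2\sqrt K$. Its value at 0 is at least $K^{-1/2}/C$. On this interval $k\ge\frac12$, and $\psi_K'=\sqrt K\psi_{K-1}-y\psi_K/2$. Hence $\psi_K^2+\psi_{K-1}^2\ge K^{-3/2}/C$ there, which gives the second estimate.

If $\lambda>0$, then $Q\ge0$ everywhere to the left of $J$ as well as on it. Integration from $-\infty$ then shows that $T^{(l)}\ge0$ on $J$ for all $l\le r$. If $\lambda<0$, we find in the same way that $(-1)^{r-l}T^{(l)}\ge0$ on $J$. So in every case
$$\int(D+\lambda)^r\{T(y/\omega)\}\,d\mu_\lambda(y)\ge\omega^{-r}\min_JQ\ge A^{-C}.$$
By Lemma 2 and (12), the same integral is at most $A^{C-L}$. For large $L$ this is a contradiction, and (11) follows.

Now $2\omega\sqrt K=\rho-\kappa+O(A^{-1})$ and $\omega K^{-1/6}=t^{-1/3}\{1+O(A^{-1/2})\}$. Substituting (1) in (11) gives
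$$\rho\le2t+\gamma_mt^{-1/3}+O(t^{-1/2}\log t).$$
Since $N_m\le\rho^2/4+O(t^{1/2}\log t)$, the theorem follows. ∎

## 5. TWO EXACT CASES

It remains to prove the converse statements of Theorem 2.

*The case $k=2$.* The ratio $\theta=H_{r+1}/H_r$ has positive derivative on each of its branches, and $\theta'=\theta^2-y\theta+r+1$. So the ordered zeros $y_i(c)$ of $H_{r+1}-cH_r$ satisfy
$$y_i'(c)=1/(c^2-cy_i+r+1)>0.$$
Hence $(y_{i+1}-y_i)'$ has the sign of $c$. Each spacing is therefore least at $c=0$, where it is at least $d_m(2)$. Given a closed interval shorter than $d_m(2)$, we can choose $c$ to place a zero just to its left. Then $H_{r+1}-cH_r$ does not vanish on the interval.

Suppose that $R/h<d_m(2)$. For any $x$, apply this to the interval spanned by the points $(x-X_i)/h$. It shows that $\hat f^{(r)}(x)$ and $\hat f^{(r+1)}(x)$ cannot both vanish. The zeros of $\hat f^{(r)}$ are thus simple, and their number is constant for $h>R/d_m(2)$. Letting $h\to\infty$ and rescaling shows that this number is $r$, so that $N_m(h)=\lfloor m/2\rfloor+1$. Right continuity covers $h=R/d_m(2)$. ∎

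*The case $m=0$.* Take $h=1$, and suppose that $\hat f$ has at least $k$ modes. Choose stationary points $x_1<\dots<x_{2k-1}$. We construct a $k$-component mixture that is stationary at these points, bound its range below, and compare it with the sample.

*(i) The comparison mixture.* For $\lambda\in\mathbb R^{2k-1}$, put
$$\mathcal J(\lambda)=\det(e^{\lambda_ax_b})\Big/\prod_{a<b}(\lambda_b-\lambda_a).$$
By the formula of Harish-Chandra (1957), $\mathcal J$ is a positive multiple of $E\exp(\sum\lambda_aY_{aa})$, where $Y$ is a uniformly random unitary conjugate of $\operatorname{diag}(x_b)$. So $\mathcal J$ is smooth, symmetric and positive, and $\partial_1\log\mathcal J$ lies in $[x_1,x_{2k-1}]$.

Given $y_1<\dots<y_k$, form the vector consisting of $y_i$ followed by two copies of every other $y_j$. Let $\mathcal J_i$ and $\beta_i(y)$ be the values there of $\mathcal J$ and $\partial_1\log\mathcal J$.

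For $\beta\in[x_1,x_{2k-1}]^k$, the strictly convex function
$$\tfrac12\sum(y_i-\beta_i)^2-2\sum_{i<j}\log(y_j-y_i)$$
has a unique ordered minimizer, which depends continuously on $\beta$. Brouwer's theorem therefore provides $y$ with
$$y_i=\beta_i(y)+\sum_{j\ne i}2/(y_i-y_j).$$

For $2k$ distinct numbers $\lambda_a$, the function
$$\sum_ae^{\lambda_ax}\,\mathcal J(\lambda\text{ with }\lambda_a\text{ omitted})\Big/\prod_{b\ne a}(\lambda_a-\lambda_b)$$
vanishes at every $x_j$, being there a multiple of a determinant with two equal columns. Let the $\lambda_a$ coalesce in pairs at the $y_i$. The limit is
$$\sum_iw_ie^{y_ix}(x-y_i),\qquad w_i=\mathcal J_i\Big/\prod_{j\ne i}(y_i-y_j)^2>0.\tag{13}$$
Thus $Q(x)=\sum w_ie^{y_ix}$ satisfies $Q'=xQ$ at every $x_j$.

*(ii) Its spacings.* Fix $i$, and let $g=y_{i+1}-y_i$. Apply $\prod_{j\ne i,i+1}(D-y_j)^2$ to (13). The result is a positive combination of the two functions $e^{y_lx}(x-b_l)$, $l=i,i+1$, where
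$$b_l=y_l-\sum_{j\ne i,i+1}2/(y_l-y_j).$$
By Rolle's theorem it has at least three zeros. So $\log\{(x-b_i)/(b_{i+1}-x)\}-gx$ takes some value three times, which requires $b_{i+1}-b_i>4/g$. That is,
$$1>\frac4{g^2}-\sum_{j\ne i,i+1}\frac2{(y_i-y_j)(y_{i+1}-y_j)}.\tag{14}$$
The ordered zeros of $H_k$ satisfy $\xi_i=\sum_{j\ne i}2/(\xi_i-\xi_j)$, so for them the right side of (14) equals 1. Choose $i$ to minimize $\tau=(y_{i+1}-y_i)/(\xi_{i+1}-\xi_i)$. The right side of (14) is then at least $\tau^{-2}$. Hence $\tau>1$, and $y_k-y_1>d_0(k)$.

*(iii) Comparison with the sample.* This step is a variation diminishing argument of the kind found in Karlin (1968). Put $S=Q+\hat f/\phi$, so that $(Q/S)'$ vanishes at every $x_j$. Write
$$S=\sum c_le^{t_lx},\qquad Q=\sum\theta_lc_le^{t_lx},$$
with $t_l$ increasing and $c_l>0$. Then $\theta_l\ge0$, with strict inequality exactly when $t_l$ is one of the $y_i$. If $\theta$ is constant, the distinct observations are the $y_i$, and we have finished.

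Otherwise, let the non-zero increments of $\theta$ have $v$ sign changes. Then $\theta=\theta_1+\sum_{b=0}^v\pm\chi_b$, where the $\chi_b$ are non-constant, non-decreasing sequences whose increments occupy successive disjoint blocks. Put $U_b=\sum_l\chi_b(l)c_le^{t_lx}$.

Differencing adjacent columns shows that every maximal minor of the matrix with rows $1,\chi_0,\dots,\chi_b$ is a sum of products of non-negative increments. At least one such minor is positive. By the Cauchy–Binet formula, the Wronskian of $S,U_0,\dots,U_b$ is positive. Dividing it by $S^{b+2}$ gives the Wronskian of $(U_0/S)',\dots,(U_b/S)'$.

When all the initial Wronskians of $v+1$ functions are positive, any non-trivial combination of them has at most $v$ zeros (Karlin and Studden, 1966, Chapter XI). Hence $v\ge2k-1$, and $\theta$ has a subsequence of $2k+1$ terms that alternately rises and falls. Only $k$ of the $\theta_l$ are positive. The peaks of this subsequence must therefore be at $y_1,\dots,y_k$, and its two ends must be at observations. Thus $R>y_k-y_1>d_0(k)$. ∎

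## 6. AN APPLICATION

A binary search for a critical window width needs an upper starting value. In the cases of Section 5, the corollary gives the smallest such value that depends only on the range. The estimate has at most 1, 2, 3 or 4 modes as soon as $R/h$ is at most 2, 3·464, 4·668 or 5·713 respectively. The first of these generalizes the classical condition for a mixture of two normal densities (Behboodian, 1970). Table 1 gives the constants for the first few derivatives.

TABLE 1

*Thresholds for the first surplus maximum, and second-order constants*

| $m$ | $d_m(2)$ | $\gamma_m$ |
|---|---|---|
| 0 | 2 | 2·338 |
| 1 | 1·732 | 3·213 |
| 2 | 1·484 | 4·088 |
| 3 | 1·356 | 4·804 |

A second maximum in the derivative can thus persist up to $h=R/\sqrt3$, although every estimate is unimodal from $h=R/2$ onwards. For small window widths, the largest possible numbers of bumps and of modes have the same leading term, but the former exceeds the latter by about 0·875 $t^{2/3}$.
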